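# Bias and breakdown of the robust backfitting functional under response contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The M-functional behind robust backfitting is known to be Fisher consistent when the additive model holds exactly. We extend this property to distributions in which an adversary replaces responses, subject to one restriction: given the value of any single covariate, the proportion replaced is at most $\alpha$. We work at the population level, with known scale, symmetric unimodal errors, and covariates whose density relative to the product of their marginals lies between positive constants $\kappa$ and $K$. For small $\alpha$ and a class of losses that includes the Huber, Tukey and Cauchy losses, the bias is $O(\alpha\sqrt{\min\{d,\log(e/\alpha)\}})$, with constants free of the number $d$ of covariates. For the Cauchy loss this bound persists up to any level below $\kappa/4$. For independent continuous covariates the order of the bias is exact, and the Cauchy loss has breakdown point $1/4$ for every $d\ge2$, which no functional can exceed. For such covariates, the convex losses in the class reach $1/4$ when $d=2$, but have breakdown point between $0.09$ and $7/32$ when $d\ge6$. For small $\alpha$ we also show that the backfitting iterates converge geometrically, from any start if the loss is convex and from a good start otherwise.

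**Keywords:** Additive models; Breakdown point; Concentration functions; Fisher consistency; Maximum bias

## 1 Introduction

In an additive model, a response $Y$ depends on covariates $\mathbf X=(X_1,\dots,X_d)$ through

$$Y=g_0(\mathbf X)+\sigma_0\,\varepsilon,\qquad g_0(\mathbf x)=\mu_0+\sum_{j=1}^d g_{0,j}(x_j),\tag{1}$$

where $\varepsilon$ is independent of $\mathbf X$ and $\mathbb E g_{0,j}(X_j)=0$. Backfitting estimates the components by smoothing partial residuals against one covariate at a time (Breiman and Friedman, 1985; Buja *et al.*, 1989).

Boente *et al.* (2017) showed that backfitting with local M-smoothers is coordinate descent for $\mathbb E\rho((Y-m(\mathbf X))/\sigma_0)$ over additive functions $m$. Their main theorem (Theorem 2.1) is that the minimizer is Fisher consistent: under (1), with symmetric unimodal errors, it equals $g_0$. They also proved that the objective decreases along the iterations when $\rho'$ is strictly increasing, a condition that excludes the Huber and Tukey losses. Resistance to outliers was examined numerically.

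Other robust estimators for additive models are based on marginal integration or on splines (Boente and Martínez, 2017, 2023). Backfitting with non-quadratic losses was analysed by Yu *et al.* (2008) and Lee *et al.* (2010). These papers establish consistency, rates and limit laws, rather than bias bounds under contamination. Christmann and Hable (2010) do bound the contamination bias of additive support vector machines, but their bound is inversely proportional to the regularization parameter.

More is known for linear models with a fixed design. The breakdown of $L_1$ regression is governed by the share of the $L_1$ norm of a fitted vector that can fall on contaminated observations (He *et al.*, 1990; Ellis and Morgenthaler, 1992). For Gaussian designs this leads to the threshold $0.239$ of Dwork *et al.* (2007). Closest to our work are Terbeck and Davies (1998), who showed that the $L_1$ fit has optimal breakdown behaviour in two-way tables, and Mizera and Müller (1999), who showed that slowly varying losses, such as the Cauchy loss, attain the highest finite-sample breakdown point of regression equivariant estimators.

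The usual breakdown point counts the total proportion of outliers, and for (1) with continuous covariates it is zero: outliers may fill a thin strip $\{X_1\in I\}$ and erase all information about $g_{0,1}$ on $I$. We therefore bound the proportion of outliers within each slice $\{X_j=x\}$. This is the proportion that the univariate smoothers see.

In this paper we replace the statement "the bias is zero at the model" by a bias bound over these neighbourhoods, for smooth losses and for designs comparable to a product measure. For independent continuous covariates we obtain the exact order of the bias and the highest level of contamination that any functional can resist, for every $d\ge2$. We show that the Cauchy loss attains this level and that the optimality of convex losses in two dimensions fails for $d\ge6$. To our knowledge these are the first results of this kind for nonparametric additive models.

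Section 2 states the results on bias and breakdown, and Section 2.1 treats the algorithm. The proofs are in the Appendix.

## 2 The robust backfitting functional under contamination

Let $P_{\mathbf X}$ be the law of $\mathbf X$, let $Q$ be the product of its marginals, and let $\|\cdot\|_2$ be the norm of $L^2(P_{\mathbf X})$. Write $\mathcal A$ for the space of functions $m=\nu+\sum_j m_j(x_j)$ with $\nu\in\mathbb R$, $\mathbb Em_j(X_j)=0$ and $\mathbb Em_j^2(X_j)<\infty$. We assume $g_0\in\mathcal A$.

A measurable function $\eta:\mathbb R^d\to[0,1]$ *has level* $\alpha\in[0,1]$ if

$$\mathbb E[\eta(\mathbf X)\mid X_j]\le\alpha\quad\text{a.s.},\qquad 1\le j\le d.$$

The neighbourhood $\mathcal N_\alpha=\mathcal N_\alpha(g_0)$ consists of the laws $P$ of $(\mathbf X,Y)$ under which $\mathbf X\sim P_{\mathbf X}$ and

$$\frac{Y-g_0(\mathbf X)}{\sigma_0}\ \Big|\ \mathbf X=\mathbf x\ \sim\ (1-\eta(\mathbf x))F_0+\eta(\mathbf x)G_{\mathbf x}.\tag{2}$$

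Here $F_0$ is the law of $\varepsilon$, $\eta$ has level $\alpha$, and $G$ is an arbitrary Markov kernel. A constant $\eta$ gives the gross-error model of Huber (1964), but $\eta$ may also equal one on a whole region. For example, the bivariate schemes $C_1,\dots,C_4$ simulated by Boente *et al.* (2017) have levels $0.15$, $0.30$, $0.09$ and $0.09$.

The robust backfitting functional minimizes, over $m\in\mathcal A$,

$$\Upsilon_P(m)=\mathbb E_P\left[\rho\left(\frac{Y-m(\mathbf X)}{\sigma_0}\right)-\rho\left(\frac Y{\sigma_0}\right)\right].$$

The subtracted term only serves to avoid moment conditions. A unique minimizer is denoted by $g(P)=\mu(P)+\sum_jg_j(P)$. The maximum bias and the breakdown point are

$$B(\alpha)=\frac1{\sigma_0}\sup\Big\{\|m-g_0\|_2+\max_j\|m_j-g_{0,j}\|_\infty\Big\},\qquad \alpha^*=\sup\{\alpha:B(\alpha)<\infty\}.$$

The first supremum runs over all $P\in\mathcal N_\alpha$ and all minimizers $m$ of $\Upsilon_P$. We put $B(\alpha)=\infty$ if some $P\in\mathcal N_\alpha$ has no minimizer. The function $B$ does not depend on $g_0$, and Fisher consistency is the statement $B(0)=0$.

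We use the following assumptions.

**E1** The error has an even density $f_0$ that is non-increasing on $(0,\infty)$ and strictly decreasing on some interval $(0,r)$.

**R1** The loss $\rho$ is even, continuous, non-decreasing on $[0,\infty)$ and not identically zero, with $\rho(0)=0$. If $0\le s<t$ and $\rho(t)<\sup\rho$, then $\rho(s)<\rho(t)$.

**R2** The derivative $\psi=\rho'$ is bounded and Lipschitz, and $|\rho(s)-\rho(t)|\le C_\rho\,\rho(s-t)$ for some constant $C_\rho$ whenever $|s-t|\ge1$.

**A2** The law $P_{\mathbf X}$ has a density $p$ with respect to $Q$, and $0<\kappa\le p\le K<\infty$.

We call $\rho$ *logarithmic* if $\rho(t)-c_\rho\log(1+|t|)$ is bounded for some $c_\rho>0$.

**Remark 2.1.** Assumptions **E1** and **R1** are those of Boente *et al.* (2017). Given the first part of **R2**, the second holds whenever $\rho$ is bounded, convex or logarithmic. So **R2** covers the four robust losses listed in that paper, as well as the Cauchy loss $\log(1+t^2/c^2)$. Assumption **A2** holds under the condition of Stone (1985), namely a density bounded away from zero and infinity on a cube. It implies the identifiability condition **A1** of Boente *et al.* (2017), which suffices when $\alpha=0$. Theorem 2.2 b) shows that no positive level of contamination can be tolerated over all designs satisfying **A1** alone.

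Put $\Lambda=\min\{d,\log(e/\alpha)\}$. Unless stated otherwise, constants are positive and depend only on $\rho$, $f_0$, $\kappa$ and $K$. In particular they do not depend on $d$.

**Theorem 2.1.** *Assume **E1**, **R1**, **R2** and **A2**. There are constants $\alpha_0$ and $C$ such that the following hold for $0\le\alpha\le\alpha_0$.*

*a) For every $P\in\mathcal N_\alpha$, $\Upsilon_P$ has a unique minimizer, and*

$$B(\alpha)\le C\alpha\sqrt{\Lambda}.\tag{3}$$

*b) If the covariates are independent, then $\max_j\|g_j(P)-g_{0,j}\|_\infty\le C\sigma_0\alpha$ for all $P\in\mathcal N_\alpha$. If their laws are also atomless, then $\|g(P)-g_0\|_2\ge\sigma_0\alpha\sqrt\Lambda/C$ for some $P\in\mathcal N_\alpha$.*

The next theorem determines how far (3) can extend. When $X_j$ is atomless, we fix a function $\chi_j$ of $x_j$ that takes the values $\pm1$ with probability $1/2$ each.

**Theorem 2.2.** *Assume **E1**, **R1**, **R2** and **A2**.*

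*a) If $\rho$ is logarithmic and $\alpha_1<\kappa/4$, then (3) holds for all $\alpha\le\alpha_1$, with $C$ depending also on $\alpha_1$.*

*b) Let $d\ge2$, let the marginals be atomless, and let $p=1-(1-\kappa)\chi_1\chi_2$ with $0<\kappa\le1$. Every map $T$ from distributions to $L^2(P_{\mathbf X})$ satisfies*

$$\sup_{g_0\in\mathcal A}\ \sup_{P\in\mathcal N_{\kappa/4}(g_0)}\|T(P)-g_0\|_2=\infty.$$

*For this design, $\alpha^*\le\kappa/4$ for every loss, with equality for logarithmic losses.*

Taking $\kappa=1$, the Cauchy loss has breakdown point exactly $1/4$ for any $d\ge2$ independent atomless covariates. Convex losses behave differently.

**Theorem 2.3.** *Assume **E1**, **R1** and **R2**. Let $\rho$ be convex and let the covariates be independent and atomless. Then*

*a) $\alpha^*=1/4$ if $d=2$;*

*b) $\alpha^*\ge(3-\sqrt6)/6>0.09$ for every $d$;*

*c) $\alpha^*\le7/32$ if $d\ge6$.*

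**Remark 2.2.** Like the theorems of Boente *et al.* (2017), ours concern the population functional with known scale. They do not cover contaminated covariates. We have not computed $\alpha_0$, nor the exact value of $\alpha^*$ for Tukey's loss or for convex losses with $d\ge3$. Uniqueness of the minimizer is asserted only for $\alpha\le\alpha_0$.

### 2.1 The population version of the algorithm

We consider the algorithm of Boente *et al.* (2017), with each score equation solved by a global minimizer. For convex $\rho$, every solution is of this kind.

**Algorithm 1.** Start from $m^{(0)}\in\mathcal A$. To obtain $m^{(\ell)}$, set $m=m^{(\ell-1)}$ and carry out the following sweep.

1. For $j=1,\dots,d$, replace $m$ by $m-m_j+t_j(x_j)$, where $t_j(x)$ is a measurable minimizer of
$$t\mapsto\mathbb E_P\left[\rho\left(\frac{Y-m(\mathbf X)+m_j(X_j)-t}{\sigma_0}\right)-\rho\left(\frac Y{\sigma_0}\right)\,\Big|\,X_j=x\right].$$
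2. Add to $m$ a constant that minimizes $\Upsilon_P$.

**Theorem 2.4.** *Assume **E1**, **R1**, **R2** and **A2**. There are constants $\alpha_0,r_0,c,C$ such that the following hold for every $P\in\mathcal N_{\alpha_0}$.*

*a) If $\mathbb E|m^{(0)}(\mathbf X)-g_0(\mathbf X)|\le r_0\sigma_0$, then Algorithm 1 is well defined and*

$$\|m^{(\ell)}-g(P)\|_2\le C\sigma_0\,e^{-c\ell/d^2},\qquad\ell\ge1.$$

*b) If $\rho$ is convex, then the algorithm is well defined for every $m^{(0)}\in\mathcal A$. The same bound holds for $m^{(\ell_0+\ell)}$, for some finite $\ell_0$ that depends on the run.*

By (3), when $\alpha$ is below a constant free of $d$, sufficiently many Huber sweeps provide a start to which a) applies with Tukey's loss.

## A Appendix: Proofs

The constants $c$ and $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Put $u=(m-g_0)/\sigma_0=\nu+\sum_ju_j\in\mathcal A$ and

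$$D(t)=\mathbb E[\rho(\varepsilon-t)-\rho(\varepsilon)],$$

$$L(\mathbf x,t)=(1-\eta(\mathbf x))D(t)+\eta(\mathbf x)\int[\rho(y-t)-\rho(y)]\,G_{\mathbf x}(dy).$$

Then $J(u):=\mathbb EL(\mathbf X,u(\mathbf X))=\Upsilon_P(m)-\Upsilon_P(g_0)$, and $J(0)=0$. The derivative $L'$ with respect to $t$ is bounded and Lipschitz, uniformly in $\mathbf x$.

Let $\omega(t)=\sup_{|s-s'|\le t}|\rho(s)-\rho(s')|$. This function is continuous, non-decreasing and subadditive. By **R1** and **R2**, $\omega(t)\asymp t$ on $[0,1]$ and $\omega\asymp\rho$ on $[1,\infty)$. Both $D$ and $L(\mathbf x,\cdot)$ have modulus of continuity at most $\omega$, and their difference has modulus at most $2\eta(\mathbf x)\omega$.

The first lemma limits how much of an additive function can be located on the contaminated set. Part a) is a relative of the level-one inequality (O'Donnell, 2014, Chapter 5) and of its versions for global functions (Keller *et al.*, 2023).

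**Lemma A.1.** *Let the covariates be independent and let $\eta$ have level $\alpha$. For $u\in\mathcal A$, put $F=1-\cos u$ and $f=\mathbb EF$.*

*a) $\mathbb E\eta F\le C\alpha\Lambda f$, with $C$ absolute.*

*b) If $\alpha\le1/2$, then $\mathbb E\eta F\le\big(\alpha+\sqrt{2\alpha(1-\alpha)}\big)f$.*

*Proof.* We may assume $\alpha>0$. Let $r_j=|\mathbb Ee^{iu_j}|$ and $R=\prod_jr_j\ge1-f$.

a) If $f\ge1/2$, then $\mathbb E\eta F\le2\alpha\le4\alpha f$. Suppose $f<1/2$, and let $\mathbf X'$ be an independent copy of $\mathbf X$. Reduce $u_j(X_j)-u_j(X_j')$ modulo $2\pi$, by an odd map, to $\Delta_j\in[-\pi,\pi]$. The $\Delta_j$ are independent and symmetric. With $S=\sum_j\Delta_j$ and $V=\sum_j\Delta_j^2$,

$$F=\tfrac12|1-e^{iu(\mathbf X)}|^2\le|1-e^{iu(\mathbf X')}|^2+S^2,$$

$$\mathbb EV\le\frac{\pi^2}2\sum_j(1-r_j^2)\le-\pi^2\log R\le2\pi^2f.$$

The level condition gives $\mathbb E\eta V\le\alpha\mathbb EV$. Hence, for $k>0$,

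$$\mathbb E\eta F\le2\alpha f+k\alpha\,\mathbb EV+\mathbb E(S^2-kV)_+.$$

The last term vanishes if $k=d$. In general it is at most $4e^{-k/2}\mathbb EV$, by Hoeffding's inequality conditionally on $|\Delta_1|,\dots,|\Delta_d|$. Take $k=\min\{d,2\log(e/\alpha)\}$.

b) We have $\operatorname{Var}\eta\le\alpha(1-\alpha)$. If $f\ge1$, then $\operatorname{Var}F\le1\le f^2$, and the Cauchy–Schwarz inequality gives the claim.

Let $f<1$. Moving constants, write $u=\beta+\sum_jV_j$ with $\mathbb Ee^{iV_j}=r_j$, and put $a=\cos\beta$. Then $f=1-aR$, so $a>0$ and $R>0$. Let $R_j=R/r_j$ and $M=a\sum_jR_j(1-\cos V_j)$. This is a sum of non-negative functions of single covariates, so $\mathbb E\eta M\le\alpha\mathbb EM$. Also

$$\mathbb EM=a\sum_jR_j(1-r_j)\le a(1-R)\le f.$$

In the Hoeffding decomposition

$$\prod_je^{iV_j}=R+\sum_jR_j(e^{iV_j}-r_j)+Z,$$

we have $\mathbb E(Z\mid X_j)=0$ for all $j$ and $\mathbb E|Z|^2=1-R^2-w$. Here $w=\sum_jR_j^2(1-r_j^2)\ge2R^2\tau$, with $\tau=-\log R$. Up to an additive constant,

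$$F-M=\sin\beta\sum_jR_j\sin V_j-\operatorname{Re}(e^{i\beta}Z).$$

Since $\mathbb E\sin^2V_j\le1-r_j^2$, it follows that

$$\operatorname{Var}(F-M)\le1-R^2-a^2w\le1-R^2-2\tau t^2,\qquad t=aR=1-f.$$

Therefore

$$2f^2-\operatorname{Var}(F-M)\ge2(1+\tau)t^2-4t+1+R^2\ge1+e^{-2\tau}-\frac2{1+\tau}\ge0.$$

The last inequality is equivalent to $\tanh\tau\le\tau$. Finally,

$$\mathbb E\eta F\le\alpha\mathbb EM+\alpha(f-\mathbb EM)+\operatorname{Cov}(\eta,F-M)\le\alpha f+\sqrt{2\alpha(1-\alpha)}\,f.\qquad\square$$

Under **A2**, the function $\eta p/K$ has level $\alpha$ with respect to $Q$. We apply part a) under $Q$ to $su$, and either integrate over $s$ or divide by $s^2$ and let $s\to0$. For every non-negative mixture $N(t)$ of the functions $1-\cos(st)$, this gives

$$\mathbb E\eta N(u)\le C\alpha\Lambda\,\mathbb EN(u),\qquad\mathbb E\eta u^2\le C\alpha\Lambda\,\mathbb Eu^2,\qquad u\in\mathcal A.\tag{A.1}$$

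From now on $N$ denotes the particular mixture

$$N(t)=1-e^{-t^2}+\int_1^\infty(1-e^{-t^2/r^2})\,d\omega(r).$$

**Lemma A.2.** *The function $D''$ is bounded and continuous, $D''(0)>0$, and*

$$D(t)\asymp N(t)\asymp\min(|t|,1)\,\omega(|t|).$$

*Proof.* The first claim follows from $D''(t)=\int\psi'(y)f_0(y+t)\,dy$.

By Khintchine's representation of unimodal laws, $\varepsilon$ is distributed as $\zeta U$, where $U$ is uniform on $[-1,1]$ and $\zeta>0$ is independent of $U$. By **E1**, the law of $\zeta$ charges every open subinterval of some $(0,r)$. By **R1**, $\psi\ge0$ on $(0,\infty)$ and $\psi>0$ on one such subinterval. Hence $D''(0)=\mathbb E[\psi(\zeta)/\zeta]>0$.

Given $\zeta$, the contribution to $D$ has derivative $[\rho(t+\zeta)-\rho(t-\zeta)]/(2\zeta)\ge0$ for $t\ge0$. So $D$ is even, non-decreasing on $[0,\infty)$, of order $t^2$ near zero, and at most $\omega(|t|)$. This settles the order of $D$ for bounded $\rho$. For unbounded $\rho$, fix $r'$ with $\mathbb P(\zeta\le r')>0$. For large $t$,

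$$D(t)\ge\mathbb P(\zeta\le r')[\rho(t-r')-\rho(r')]\ge c\,\omega(t).$$

For $N$, a dyadic decomposition and subadditivity give $\int_t^\infty r^{-2}d\omega(r)\le4\omega(t)/t^2$. Thus $N(t)\asymp t^2$ for $|t|\le1$. For $t\ge1$,

$$(1-e^{-1})(1+\omega(t)-\omega(1))\le N(t)\le1+5\omega(t).\qquad\square$$

**Lemma A.3.** *If $u\in\mathcal A$, $\max_j\|u_j\|_\infty\le R$ and $\delta^2=\mathbb E_Q\min(u^2,1)\le1/100$, then $\|u\|_2\le C\delta(1+R)$.*

*Proof.* Let $M^2=\mathbb E_Qu^2$. By independence, $\mathbb E_Qu^4\le24M^4+8R^2M^2$. Splitting at $|u|=1$ and using the Cauchy–Schwarz inequality gives $M^2\le\delta^2+\delta(5M^2+3RM)$. Hence $M\le2\delta+6\delta R$. $\square$

For convex $\rho$, put $\Phi(t)=\|\psi\|_\infty|t|$. For logarithmic $\rho$, put $\Phi(t)=c_\rho\log(1+|t|)$. In both cases $\omega\le\Phi+C$, and dominated convergence gives $D(t)/\Phi(t)\to1$ as $|t|\to\infty$. Consequently, for each $\tau\in(0,1)$,

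$$L(\mathbf x,t)\ge(1-\tau-2\eta(\mathbf x))\Phi(t)-C_\tau.\tag{A.2}$$

The next lemma controls one step of the algorithm.

**Lemma A.4.** *Fix $u\in\mathcal A$ and $j$, and let $H_x(t)=\mathbb E[L(\mathbf X,t+u-u_j)\mid X_j=x]$. In each of the cases below there is a number $b$ such that, for almost every $x$, $H_x$ attains its minimum and all its minimizers lie within distance $R$ of $b$.*

*a) Both $\alpha$ and $\delta=\mathbb E_Q\min(|u|,1)$ are below a sufficiently small constant. Then $R=C(\alpha+\delta)$.*

*b) The loss is convex or logarithmic, $\alpha\le1/4$ and $\mathbb E_Q\Phi(u)\le M$. Then $R$ is a constant depending also on $M$.*

*In both cases, $t\mapsto J(u+t)$ also attains its minimum.*

*Proof.* Given $X_j=x$, the law of the other covariates is at most $K$ times their product law.

a) By Fubini's theorem there is $b$ such that $v=b+u-u_j$ satisfies $\mathbb E_Q\min(|v|,1)\le\delta$. We have

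$$|D(t+v)-D(v)-D(t)|\le C\omega(|t|)\min(|v|,1),$$

because the left side is bounded by each of $2\omega(|t|)$, $2\omega(|v|)$ and $\|D''\|_\infty|tv|$. By Lemma A.2,

$$H_x(b+t)-H_x(b)\ge D(t)-C(\alpha+\delta)\omega(|t|)\ge\omega(|t|)\big[c\min(|t|,1)-C(\alpha+\delta)\big].$$

This is positive for $|t|>R$, and $H_x$ is continuous.

b) Choose $b$ so that $v=b+u-u_j$ satisfies $\mathbb E_Q\Phi(v)\le M$. Then $H_x(b)\le KM+C$. By (A.2) with $\tau=1/4$, we also have $H_x(b+t)\ge\Phi(t)/4-KM-C$.

For the last claim, repeat either argument with $v=u$ and no conditioning. $\square$

The smallest minimizer of $H_x$ is measurable in $x$, so the $j$th update is well defined in both cases. It does not increase $J$ and leaves the other centred components unchanged. The new $j$th centred component is bounded by $2R$. If $u$ minimizes $J$, then $u_j(x)$ minimizes $H_x$ for almost every $x$, and so $\|u_j\|_\infty\le2R$.

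**Proof of Theorem 2.1.** a) Let $n=\mathbb EN(u)$. By Lemma A.2, $\omega(|t|)\le C(\sqrt{N(t)}+N(t))$. The Cauchy–Schwarz inequality and (A.1) give

$$J(u)\ge\mathbb ED(u)-2\mathbb E\eta\,\omega(|u|)\ge cn-C\alpha\sqrt{\Lambda n}-C\alpha\Lambda n.$$

Since $\alpha\Lambda\le\alpha\log(e/\alpha)$, for $\alpha_0\le1/4$ small enough we obtain

$$\mathbb EN(u)\le C\,|J(u)|\,\mathbb 1\{J(u)>0\}+C\alpha^2\Lambda,\qquad u\in\mathcal A.\tag{A.3}$$

Next choose $t_0,\gamma>0$ with $D''\ge\gamma$ on $[-t_0,t_0]$. For $r\le t_0/2$, let

$$\mathcal B=\{u\in\mathcal A:\|u\|_2\le r,\ \max_j\|u_j\|_\infty\le r\}.$$

For $u\in\mathcal B$, Chebyshev's inequality gives

$$\mathbb P(|u|>t_0\mid X_j)\le KQ(|u-u_j|>t_0/2)\le Cr^2.$$

So, for $u,v\in\mathcal B$, the function $\xi=\max(\eta,\mathbb 1\{|u|>t_0\},\mathbb 1\{|v|>t_0\})$ has level $\alpha+Cr^2$. Pointwise,

$$[L'(\mathbf X,u)-L'(\mathbf X,v)](u-v)\ge(\gamma-C\xi)(u-v)^2.$$

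Apply the second inequality of (A.1) to $\xi$. If $r$ and $\alpha_0$ are small, the expectation of the right side is at least $\frac\gamma2\|u-v\|_2^2$. Integrating along segments yields

$$J(v)\ge J(u)+\mathbb EL'(\mathbf X,u)(v-u)+\frac\gamma4\|v-u\|_2^2,\qquad u,v\in\mathcal B.\tag{A.4}$$

Fix such an $r$. By (A.3) and Lemmas A.4 a) and A.3, there is a constant $c_1$ such that, after decreasing $\alpha_0$, the following holds:

> (∗) If the starting point satisfies $J(u)\le c_1$, then all updates are well defined, and from the end of the first sweep onwards they all lie in $\mathcal B$.

The function $J$ is continuous and strongly convex on the closed bounded convex set $\mathcal B$, so it has a unique minimizer $u^*$ there. By (∗), $u^*$ minimizes $J$ over $\mathcal A$.

Any global minimizer $u$ has $J(u)\le0$, and so $\mathbb EN(u)\le C\alpha^2\Lambda$ by (A.3). Lemma A.4 a) gives $\max_j\|u_j\|_\infty\le C\alpha\sqrt\Lambda$, and Lemma A.3 gives $\|u\|_2\le C\alpha\sqrt\Lambda$. For small $\alpha_0$ this puts $u$ in $\mathcal B$, so $u=u^*$.

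b) Differentiating $J$ at $u^*$ gives $\mathbb E[L'(\mathbf X,u^*)\mid X_j]=0$. Let $\phi(t)=\mathbb ED'(t+u^*-u_j^*)$. Independence and $|L'-D'|\le2\|\psi\|_\infty\eta$ imply $|\phi(u_j^*(X_j))|\le2\|\psi\|_\infty\alpha$ a.s. If $r$ was chosen small enough, then $\phi'\ge\gamma-Cr^2\ge\gamma/2$ on $[-r,r]$. The centred function $u_j^*$ therefore has essential oscillation at most $C\alpha$.

For the lower bound let $\alpha>0$, and put

$$k=\min\{d,1+\lfloor\log_2(1/\alpha)\rfloor\}\ge\Lambda/2,\qquad S=\sum_{j\le k}\chi_j.$$

The function $\eta=\alpha2^{k-1}\mathbb 1\{|S|=k\}$ has level $\alpha$. Let $G_{\mathbf x}$ be the point mass at $y_0\operatorname{sign}S(\mathbf x)$, where $\psi(y_0)>0$. Since $\mathbb EL'(\mathbf X,u^*)S=0$ and $L'$ is Lipschitz,

$$\psi(y_0)\alpha k=|\mathbb EL'(\mathbf X,0)S|\le C\|u^*\|_2\sqrt k.\qquad\square$$

The value $1/4$ in Theorem 2.2 comes from the factor $2$ in the next lemma. Its proof follows the classical route to concentration inequalities through characteristic functions and Hölder's inequality; see Juškevičius (2022) for sharp results of a related type.

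For fixed $s>0$, put $q(V)=\max_b\mathbb P(|V-b|\le s)$. Adding an independent variable to $V$ cannot increase $q$. We use the following inequality of Esseen (1968); see also Petrov (1995, Chapter 2). If the $V_j$ are independent, with independent copies $V_j'$, then for an absolute constant $C$,

$$q\Big(\sum_jV_j\Big)\le C\Big(\sum_j\mathbb E\min\{(V_j-V_j')^2/s^2,1\}\Big)^{-1/2}.\tag{A.5}$$

**Lemma A.5.** *Let $u=\beta+\sum_jV_j$, where the $V_j$ are independent with median zero. Suppose that $f=\mathbb E\min(|u|/s,1)<1/2$. Then*

*a) $\sum_j\mathbb P(|V_j|>3s)\le2f$;*

*b) $u^\circ=\beta+\sum_jV_j\mathbb 1\{|V_j|\le3s\}$ satisfies $\mathbb E|u^\circ|\le Cs$, with $C$ absolute.*

*Proof.* We first show that, for $0<z\le1/2$ and $U$ uniform on $[0,2\pi]$,

$$\mathbb E\big[1-4z(1-z)\sin^2(U/2)\big]^{1/(2z)}\le\tfrac12.\tag{A.6}$$

Put $w=1-2z$, $k=1/(1-w)$ and $y=\sin^2(U/2)$, so that $\mathbb Ey=1/2$ and $\mathbb Ey^2=3/8$. The integrand is $h(y)=x^k$, where $x=1-(1-w^2)y$.

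If $w\le1/2$, then $1\le k\le2$ and $x^k\le(2-k)x+(k-1)x^2$. Taking expectations,

$$\mathbb Eh(y)\le\frac12-\frac w8(1-3w+3w^2+3w^3)\le\frac12.$$

If $w\ge1/2$, then $h'''\le0$ on $[0,1]$. So $h$ lies below the quadratic that interpolates it at $0$ and doubly at $3/4$. Masses $1/3$ and $2/3$ at these two points reproduce the first two moments of $y$, whence $\mathbb Eh(y)\le\frac13+\frac23h(3/4)$. Using $-\log(1-t)\ge t+t^2/2$,

$$-\log h(3/4)\ge\tfrac34(1+w)+\tfrac9{32}(1-w)(1+w)^2.$$

The right side is concave on $[1/2,1]$. Its end values, $369/256$ and $3/2$, both exceed $\log4$. This proves (A.6).

a) We have $q(V_j)\ge q(u)\ge1-f>1/2$. Fix $j$, let $b$ attain $q=q(V_j)$, and put $z'=\mathbb P(|V_j-b|>2s)\le1-q$. An interval of mass above $1/2$ contains every median. Hence $|b|\le s$ and

$$a_j:=\mathbb P(|V_j|>3s)\le z'<1/2.$$

Let $\Delta_j=V_j-V_j'$. Given $V_j$, the probability that $|\Delta_j|\le s$ is at most $q$, and it is at most $1-q$ when $|V_j-b|>2s$. Therefore

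$$\mathbb P(|\Delta_j|\le s)\le(1-z')q+z'(1-q)\le(1-z')^2+z'^2.$$

Put $\lambda=\sum_ja_j$ and $z_j=a_j/\max(1,\lambda)$. It follows that $\mathbb P(|\Delta_j|>s)\ge2z_j(1-z_j)$.

Let $T$ be an independent variable with characteristic function $(1-|t|/s)_+$. For a fixed $\Delta$ with $|\Delta|>s$, the variable $T\Delta$ is uniform modulo $2\pi$, since all its non-trivial Fourier coefficients vanish. When $z_j>0$, the characteristic function $\varphi_j$ of $V_j$ satisfies

$$|\varphi_j(t)|^2\le\mathbb E\big[1-4z_j(1-z_j)\sin^2(t\Delta_j/2)\ \big|\ |\Delta_j|>s\big].$$

Jensen's inequality and (A.6) give $\mathbb E|\varphi_j(T)|^{1/z_j}\le1/2$. Since $\sum_jz_j=\min(\lambda,1)$, Hölder's inequality yields

$$1-f=\mathbb Ee^{iTu}\le\mathbb E\prod_j|\varphi_j(T)|\le2^{-\min(\lambda,1)}\le1-\tfrac12\min(\lambda,1).$$

As $f<1/2$, we conclude that $\lambda\le2f$.

b) We claim that if $V$ and $W$ are independent and $q(V+W)>1/2$, then

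$$|\operatorname{med}(V+W)-\operatorname{med}V-\operatorname{med}W|\le6s.\tag{A.7}$$

Let $I_V$, $I_W$ and $I_{V+W}$ be intervals of length $2s$ attaining the three values of $q$. Each contains the corresponding medians. If $I_{V+W}$ were disjoint from $I_V+I_W$, then conditioning on $W$ would give

$$q(V+W)\le q(W)(1-q(V))+(1-q(W))q(V)<\tfrac12.$$

So the two intervals meet, which proves (A.7).

Let $V_j^\circ=V_j\mathbb 1\{|V_j|\le3s\}$. The symmetrization inequality $\mathbb P(|V_j|>t)\le2\mathbb P(|\Delta_j|>t)$ and (A.5) give $\sum_j\mathbb E(V_j^\circ)^2\le Cs^2$.

Give index $j$ the weight $a_j$. Starting from singletons, merge two groups of indices whenever their joint weight is at most $1/4$. Since $\lambda<1$, at most seven groups remain. For each group $\mathcal G$, every median of $\sum_{\mathcal G}V_j$ is within $Cs$ of $\mathbb E\sum_{\mathcal G}V_j^\circ$. For a singleton this is immediate. For any other group, the two sums agree with probability at least $3/4$, and Chebyshev's inequality applies.

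Using (A.7) at most six times gives $|\operatorname{med}u-\mathbb Eu^\circ|\le Cs$. Finally, $|\operatorname{med}u|\le s$ and $\operatorname{Var}u^\circ\le Cs^2$. $\square$

**Lemma A.6.** *Under **A2**, for every $\eta$ of level $\alpha$ and every $u\in\mathcal A$,*

$$\mathbb E\,\eta\log(1+|u|)\le2\alpha\,\mathbb E_Q\log(1+|u|)+C.$$

*Proof.* Write $u=\beta+\sum_jV_j$ with $V_j$ a function of $X_j$ of median zero. The function $f(t)=\mathbb E_Q\min(|u|/t,1)$ is non-increasing and tends to zero. Put $s_0=\inf\{t\ge1:f(t)<1/2\}$ and $s=2s_0$. By subadditivity,

$$\log(1+|u|)\le\log s+\frac{|u^\circ|}s+\sum_j\mathbb 1\{|V_j|>3s\}\Big(\log4+\log\frac{|V_j|}{3s}\Big).$$

Multiply by $\eta$ and take expectations. Since $f\ge1/2$ on $[1,s_0)$, the first term contributes at most $\log2+2\alpha\int_1^{s_0}f(t)\,dt/t$. The second contributes at most $CK$, by Lemma A.5 b). By the level condition and Lemma A.5 a), the third contributes at most

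$$\log4+\alpha\int_s^\infty\sum_j\mathbb P(|V_j|>3t)\frac{dt}t\le\log4+2\alpha\int_s^\infty f(t)\frac{dt}t.$$

The result follows from $\int_1^\infty f(t)\,dt/t\le\mathbb E_Q\log(1+|u|)+1$. $\square$

The last lemma is a nonparametric form of the breakdown criteria of He *et al.* (1990) and Mizera and Müller (1999). The existence argument is the one used for games with incomplete information (Balder, 1988).

**Lemma A.7.** *Let $\rho$ be convex or logarithmic, and let $\alpha\le1/4$. Suppose that, for some $\theta<1/2$ and $C_0$,*

$$\mathbb E\eta\Phi(u)\le\theta\,\mathbb E\Phi(u)+C_0$$

*for all $u\in\mathcal A$ and all $\eta$ of level $\alpha$. Then $B(\alpha)\le C$, with $C$ depending also on $\theta$ and $C_0$.*

*Proof.* By (A.2) with $\tau=1/2-\theta$, we have $J(u)\ge\tau\mathbb E\Phi(u)-C$. So $J$ is bounded below, and $J(u)\le0$ implies $\mathbb E_Q\Phi(u)\le C$.

Suppose that $u$ is a minimizer, or the result of a sweep started from a point with $J\le0$. By Lemma A.4 b), $\max_j\|u_j\|_\infty\le C$. Markov's inequality gives a constant $R'$ with $\mathbb E_Q\min(u^2/R'^2,1)\le1/100$. Lemma A.3, applied to $u/R'$, then gives $\|u\|_2\le C$. It remains to prove that a minimizer exists.

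By the above, there is a minimizing sequence $u^n=\sum_ju_j^n$, with the intercept absorbed in $u_1^n$, whose terms take values in a fixed compact interval $I$. By compactness of Young measures, there are Markov kernels $\pi_j$ such that, along a subsequence,

$$\mathbb Eh(X_j,u_j^n(X_j))\to\mathbb E\int h(X_j,t)\,\pi_j(X_j,dt)$$

for every $j$ and every $h\in L^1(P_{X_j};C(I))$. Finite sums of products $\prod_jh_j(x_j,t_j)$ are dense in $L^1(Q;C(I^d))$, and this space contains $p(\mathbf x)L(\mathbf x,\sum_jt_j)$. Consequently

$$\inf J=\mathbb E\int L\Big(\mathbf X,\sum_jt_j\Big)\prod_j\pi_j(X_j,dt_j)=\int_{(0,1)^d}J\Big(\sum_jw_j(\cdot,a_j)\Big)\,d\mathbf a,$$

where $w_j(x,\cdot)$ is the quantile function of $\pi_j(x,\cdot)$. Some $\mathbf a$ therefore gives a minimizer. $\square$

**Proof of Theorem 2.2.** a) By Lemma A.6 and $p\ge\kappa$, Lemma A.7 applies at level $\alpha_1$ with $\theta=2\alpha_1/\kappa<1/2$. So $B(\alpha_1)\le C$. Since $B$ is non-decreasing and $\Lambda\ge1$, this proves (3) for $\alpha_0\le\alpha\le\alpha_1$. Theorem 2.1 covers smaller $\alpha$.

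b) Let $h=\chi_1+\chi_2$. On $\{h\ne0\}$ we have $p=\kappa$, so $\mathbb P(h\ne0\mid X_j)=\kappa/2$ for every $j$. Hence $\eta=\frac12\mathbb 1\{h\ne0\}$ has level $\kappa/4$.

Let $P_t$ be the law of $(\mathbf X,Y)$ with $Y=t\,\xi\,h(\mathbf X)+\sigma_0\varepsilon$, where $\xi$ is an independent Bernoulli$(1/2)$ variable. With this $\eta$, the law $P_t$ belongs to both $\mathcal N_{\kappa/4}(0)$ and $\mathcal N_{\kappa/4}(th)$. The value $T(P_t)$ is at distance at least $t\|h\|_2/2$ from one of $0$ and $th$. Now let $t\to\infty$.

If $B(\kappa/4)$ were finite, choosing a minimizer of each $\Upsilon_P$ would give a map $T$ contradicting this. So $\alpha^*\le\kappa/4$, and a) gives equality for logarithmic losses. $\square$

**Proof of Theorem 2.3.** a) Write $u=V-W$, with $V$ a function of $X_1$ and $W$ a function of $X_2$. For $t\in\mathbb R$, let

$$I_t=|\mathbb 1\{V>t\}-\mathbb 1\{W>t\}|,\qquad a=\mathbb P(V>t),\qquad b=\mathbb P(W>t).$$

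Bound $I_t$ by the sum of the two indicators, or by the sum of their complements. This gives

$$\mathbb E\eta I_t\le\alpha\min(a+b,\,2-a-b)\le2\alpha(a+b-2ab)=2\alpha\mathbb EI_t.$$

Integrating over $t$ yields $\mathbb E\eta|u|\le2\alpha\mathbb E|u|$. Now apply Lemma A.7 and Theorem 2.2 b).

b) Since $|t|=\frac2\pi\int_0^\infty(1-\cos st)s^{-2}ds$, Lemma A.1 b) gives $\mathbb E\eta|u|\le\theta\mathbb E|u|$ with $\theta=\alpha+\sqrt{2\alpha(1-\alpha)}$. For $\alpha<(3-\sqrt6)/6$ we have $\theta<1/2$, and Lemma A.7 applies.

c) Let $S=\chi_1+\dots+\chi_6$. Then $|S|$ equals $6$, $4$ and $2$ with probabilities $1/32$, $6/32$ and $15/32$. For $0<\tau\le1$, put

$$\eta=\mathbb 1\{|S|\ge4\}+\tau\mathbb 1\{|S|=2\}.$$

As $\eta$ is an even function of the vector of signs, $\mathbb E(\eta\mid X_j)=(7+15\tau)/32$ for every $j$. Let $G_{\mathbf x}$ be the point mass at $tS(\mathbf x)$. As $t\to\infty$,

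$$\frac{J(tS)}{t\|\psi\|_\infty}\to\mathbb E(1-2\eta)|S|=-\frac{15\tau}8.$$

Since $J(u)\ge-\|\psi\|_\infty\|u\|_2$ for all $u$, minimizers cannot remain bounded. So $B((7+15\tau)/32)=\infty$. Let $\tau\to0$. $\square$

**Proof of Theorem 2.4.** The argument combines (∗) and (A.4) with the usual analysis of cyclic coordinate descent (see Beck and Tetruashvili, 2013).

Let $v^0,\dots,v^{d+1}$ be the successive values of $u$ during one sweep. Put $\Delta_k=v^k-v^{k-1}$ and $\Gamma_k=L'(\mathbf X,v^k)$. Optimality gives $\mathbb E(\Gamma_k\mid X_k)=0$ for $1\le k\le d$, and $\mathbb E\Gamma_{d+1}=0$. Hence $\mathbb E\Gamma_k\Delta_k=0$ for $1\le k\le d+1$. For $h=v^{d+1}-u^*$, with centred components $h_j$,

$$\mathbb E\Gamma_{d+1}h=\sum_{j=1}^d\mathbb E(\Gamma_{d+1}-\Gamma_j)h_j.\tag{A.8}$$

a) Take $r_0=c_1/\|\psi\|_\infty$, so that (∗) applies. In every sweep after the first, (A.4) gives

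$$J(v^0)-J(v^{d+1})\ge\frac\gamma4\sum_k\|\Delta_k\|_2^2.$$

The Lipschitz property of $L'$ and the bound $\sum_j\|h_j\|_2\le C\sqrt d\,\|h\|_2$ show that (A.8) is at most $Cd\,\|h\|_2(\sum_k\|\Delta_k\|_2^2)^{1/2}$. By (A.4) again,

$$J(v^{d+1})-J(u^*)\le\mathbb E\Gamma_{d+1}h-\frac\gamma4\|h\|_2^2\le Cd^2\,[J(v^0)-J(v^{d+1})].$$

Thus $e_\ell=J(u^{(\ell)})-J(u^*)$ satisfies $e_1\le C$ and $e_{\ell+1}\le e_\ell/(1+c/d^2)$. Finally, (A.4) at $u^*$ gives $\|u^{(\ell)}-u^*\|_2^2\le4e_\ell/\gamma$.

b) For convex $\rho$, (A.3) bounds $\mathbb E|u|$ on the set $\{J\le J(u^{(0)})\}$. By Lemma A.4 b), all updates exist and the components are uniformly bounded after the first sweep.

A convex function $\phi$ with $M$-Lipschitz derivative satisfies

$$\phi(s)-\phi(t)-\phi'(t)(s-t)\ge\frac{(\phi'(s)-\phi'(t))^2}{2M}.$$

Applied to $L(\mathbf x,\cdot)$, this gives $J(v^{k-1})-J(v^k)\ge c\|\Gamma_k-\Gamma_{k-1}\|_2^2$. Since $J$ is bounded below, these norms tend to zero as $\ell\to\infty$, and so does (A.8). By convexity, $e_\ell\le\mathbb E\Gamma_{d+1}h\to0$. As $J(u^*)\le0$, we have $J(u^{(\ell_0)})\le c_1$ for some $\ell_0$. The argument of a) applies from then on. $\square$
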